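# TWO FREE MAPS: CLASSIFYING THE CURVATURE OBJECTIVES OF COUPLED MUON UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix layer that keeps moving near a minimum exerts an averaged force on the parameters controlling its curvature. We determine which spectral optimizers make this force a gradient up to positive speed. For centered cycles, earlier classifications require the fast or the slow spectral function to be a power. With at least six curvatures, we remove that requirement and classify all analytic pairs, with and without slow decay. Apart from constant slow maps, exactly one further family appears, whose fast map is a shifted fourth root. For Gaussian equilibrium, an obstruction was known for the normalized square with four rows and sufficiently large width. We classify a class of slow maps that includes all positive Newton–Schulz polynomials, at every width and with any number of rows from four upward. From width three onward, only the linear map has a scalar objective.

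## 1 INTRODUCTION

When two parameter groups are trained with spectral updates such as Muon (Jordan et al., 2024), the motion of one becomes the gradient of the other. Oscillations or noise in a fast matrix produce a covariance, which the slow optimizer turns into a drift of curvature. If that drift descends a single function, the function describes the implicit bias of the pair.

*After the Fact* (Anonymous, 2026), cited below as AF, introduced a model of this coupling and asked when such a function exists. For cycles, it classified the fast function $P$ when the slow function $Q$ is a power, and classified $Q$ when $P$ is a power. For two general functions, it gave a differential criterion and certified failure on one $3\times3$ branch of the five step Newton–Schulz map NS5. In Gaussian equilibrium, it found a potential for $Q(s)=s$ and an obstruction for $Q(s)=s^2$ near $\operatorname{diag}(1,2,3,4)$, above an unspecified width.

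We solve the cycle problem with both functions unknown, in dimension at least six. The difficulty is that each update has its own Frobenius normalizer, so every direction interacts with the others through two shared quantities. We show that a scalar objective is possible only when the direction of the force can be written with one of them. This yields the full list of compatible pairs, including a new family in which neither function is a power.

For Gaussian equilibrium, we replace the large width expansion by an exact argument. Sending one curvature to infinity turns the quadratic integrability condition into a linear equation for $Q$. Solving it shows that an objective exists only when the slow update multiplies each covariance sample by a scalar.

## 2 Preliminaries

### 2.1 Averaged Force

We use the model of AF. A displacement $E\in\mathbb R^{k\times n}$ and a curvature $C\succ0$ have loss $\frac12\operatorname{tr}(E^\top CE)$. The fast optimizer updates $E$ by applying $P$ to the Frobenius normalized singular values of its momentum. The slow optimizer receives $H=\frac12EE^\top=U\operatorname{diag}(h_i)U^\top$, and its update and averaged force are

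$$\Psi_Q(H)=U\operatorname{diag}\big(Q(h_i/\|H\|_F)\big)U^\top,\qquad F(C)=\mathbb E\,\Psi_Q(H).\tag{1}$$

The expectation is over the fast state at frozen $C$. With slow decay $\delta\ge0$, we call the updates *compatible* if

$$F(C)+\delta C=b(C)\nabla_CV(C),\qquad b>0,\tag{2}$$

for smooth $b,V$ on some nonempty open set. Unless decay is mentioned, $\delta=0$.

### 2.2 Fast States

On a centered cycle of a square block, the normalized fast inputs satisfy $\sum_ix_i^2=1$. Put $a(x)=x/P(x)$ and $w(x)=P(x)^2$. By Proposition A.1 of AF, the matrices $C$ and $F$ commute and have eigenvalues

$$\lambda_i=\tau a(x_i),\qquad v_i=Q(s_i),\qquad s_i=\frac{w(x_i)}T,\qquad T^2=\sum_jw(x_j)^2,\tag{3}$$

with $\tau>0$. As in AF, the functions are analytic, all curvatures vary independently, and the elasticity $e=xP'/P$ lies in $(0,1)$ at the occupied inputs. Appendix A.1 specifies the domains.

In Gaussian equilibrium, the force is

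$$F(C)=\mathbb E\,\Psi_Q(YY^\top),\tag{4}$$

where $Y\in\mathbb R^{k\times n}$ has independent $N(0,C^{-1})$ columns.

## 3 Periodic Motion

### 3.1 Compatible Pairs

For $k\ge6$, Theorem B.1 shows that a pair is compatible exactly when it belongs to one of three classes. All constants are real and subject to the positivity and elasticity assumptions.

**(I)** $Q$ is constant and $P$ is arbitrary.

**(II)** $Q$ is a multiple of $s^\kappa$ with $\kappa\ne0$, and

$$\begin{aligned}&P^{2\kappa-1}=cx^r+\ell x\ \ (r\ne1)\quad\text{or}\quad P^{2\kappa-1}=x(c+\ell\log x),&&\kappa\ne\tfrac12,\\&P=cx^re^{\ell x},&&\kappa=\tfrac12.\end{aligned}\tag{5}$$

**(III)** The fast function, with an associated profile $A$, is one of

$$\begin{aligned}P&=cx^\alpha,&A(s)&=s^{1/p},&p&=\frac{2\alpha}{1-\alpha},\\P&=c(x^2+\varepsilon)^{1/4},&A(s)&=\Big(s-\frac{\bar\varepsilon}s\Big)^{1/2},&\bar\varepsilon&=\frac{\varepsilon}{1+k\varepsilon}\ne0,\end{aligned}\tag{6}$$

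and the slow function is

$$Q=A^\varkappa\Big(c_1+c_2\int sA^{-\varkappa-1}\,ds\Big)\qquad\text{or}\qquad Q=\frac{c_1s}{A'}.\tag{7}$$

Class (I), class (II) for $\kappa>0$, and the first line of (6) appear in AF. The second line of (6) and the completeness of the list are new. In particular, a polynomial fast map is never compatible with a slow polynomial having at least two terms. This covers every pair of Newton–Schulz or Polar Express iterations (Amsel et al., 2026), whatever their depths, on every branch satisfying our assumptions.

### 3.2 Fourth Roots

For $P=(x^2+\varepsilon)^{1/4}$, the slow normalizer satisfies $T^2=1+k\varepsilon$. The fast normalization therefore fixes the Frobenius norm of the covariance as well. The simplest compatible partners are $Q=(s-\bar\varepsilon/s)^{\varkappa/2}$, which give $v_i\propto\lambda_i^\varkappa$.

These cycles are stable. For $\varepsilon>0$, the function $a$ increases from zero to infinity, so every $C\succ0$ determines a unique $x$. Since $0<e<1/2$ throughout, the cycle is normally attracting by Lemma A.4 of AF.

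### 3.3 Slow Decay

For $k\ge6$ and $\delta>0$, Theorem C.1 leaves exactly the following pairs.

- **(a)** Class (I).
- **(b)** Either fast function in (6), with $Q=c_1+c_2\int sA^{-1}ds$.
- **(c)** A fast power, with $Q=c_1s^{1/p}+c_2s^{2-1/p}$.
- **(d)** A shifted fourth root, with $Q=c_1A$.
- **(e)** The cube root $P=cx^{1/3}$, with any $Q$ in (7).

Theorems E.1 and E.2 of AF cover the cube root and the case of two powers.

## 4 Gaussian Equilibrium

### 4.1 Compatible Maps

We consider slow functions of the form

$$Q(s)=sR(s),\qquad R\in C[0,1]\cap C^\infty(0,1],\qquad R>0\text{ on }(0,1],\qquad\lim_{s\downarrow0}sR'(s)=0.\tag{8}$$

This class contains every power $s^\kappa$ with $\kappa\ge1$ and every polynomial that vanishes at zero and is positive on $(0,1]$. For $k\ge4$, Theorem D.2 gives the following classification.

| Width | Compatible slow functions |
|---|---|
| $n=1$ | all |
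| $n=2$ | those with $R(s)=R(\sqrt{1-s^2})$ |
| $n\ge3$ | $Q(s)=cs$ only |

For powers and odd polynomials, the table also holds at $k=3$. Hence the normalized square is incompatible **exactly when $k\ge3$ and $n\ge2$**, and it then fails on every open set of curvatures. The same holds for NS5, which has $R(0)\approx485$ and $R(1)\approx0.70$. With positive decay, $k\ge4$ and $n\ge2$, no function in (8) is compatible.

### 4.2 Stiff Directions

The proof follows the share $\lambda_kF_k/\sum_j\lambda_jF_j$ as $\lambda_k\to\infty$. If an objective exists, the limiting share cannot depend on the remaining curvatures. This makes two Gaussian expectations proportional for every covariance. Integration by parts and uniqueness of the Laplace transform then remove the expectations, leaving an equation that each sample spectrum must satisfy.

## 5 Discussion

Finite width is more restrictive than the mean covariance suggests. If the sample covariance is replaced by its mean, then $\lambda_i\propto1/s_i$, and Lemma A.2 makes every positive $Q=c_1s^r+c_2s^3$ compatible. This includes all powers and the classical cubic Newton–Schulz step. Within (8), only the linear member remains compatible at a finite width $n\ge3$ when $k\ge4$.

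Some cases remain open. For cycles with $k=4$ or $5$, we prove that the list is complete only when $Q$ is a power or $P$ belongs to (6). The Gaussian theorem does not cover powers below one or maps with $Q(0)>0$.

Our theorems concern the averaged force. AF derives it from the discrete iteration for attracting cycles (Theorem B.1 there), and for Gaussian equilibrium with four rows, $n\ge4$, and $Q=s$ or $s^2$ (Theorem G.1 there). We do not extend those limit theorems. Our obstruction for the square holds at every width the latter covers.

## 6 Related Work

AF is the closest work. We take from it the model, the reduction to a closed one-form, and the partition function potential for scalar weighted covariances. Our Lemmas A.1 and A.2 extend its argument for separable sums. Curvature drift caused by oscillation or noise was developed earlier by Arora et al. (2022), Cohen et al. (2024), and Li et al. (2021). Xie (2026) analyzes the mean response and residual covariance of a single Muon update under Gaussian noise.

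A parallel integrability problem arises for consumer demand that depends on prices through shared aggregators. Fally (2022), following Gorman, treats one aggregator. Matsuyama & Ushchev (2017) study homothetic classes with one or two, and Fally & Ligon (2025) characterize preferences with several. In our problem both aggregators are prescribed by Frobenius normalization, and the unknowns are the two scalar functions.

The Gaussian proof uses the integration by parts method of Stein (1981), developed for Wishart matrices by Haff (1979), and the spectral divergence formula of Candès et al. (2013).

## 7 Conclusion

On cycles with at least six curvatures, a scalar objective requires a slow power, a fast power, or a shifted fourth root, and each case has an explicit list of partners. In Gaussian equilibrium with at least four rows, the scalar weighting that AF showed to be sufficient is also necessary within (8).

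## 8 AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been checked by a proof assistant.

# APPENDIX

## A Separable Sums

### A.1 Curvature Form

Appendices A–C use the following assumptions.

- $X$ is a connected open subset of the positive unit sphere in $\mathbb R^k$ on which $0<e(x_i)<1$.
- $P$ is positive and real analytic on an open interval $I\subset(0,1)$ containing every coordinate of every point of $X$.
- $Q$ is real analytic on an interval containing $w(x)/T$ for all $x\in I$ and all values of $T$ on $X$, and $Q(s_i)>0$ on $X$.

After shrinking $X$ and $I$, the domain condition on $Q$ follows from analyticity on an interval containing the occupied $s_i$ whenever $P$ is monotone. It always holds when $Q$ is a power or a polynomial. It is therefore satisfied in both classifications of AF.

Both $a'$ and $w'$ are positive at occupied inputs. A tangent vector to $X$ cannot have all components of one strict sign. Hence $(\tau,x)\mapsto\lambda$ is a local diffeomorphism, as is the map $x\mapsto s$ between spheres.

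Write $\omega=\sum_iv_i\,d\lambda_i$ and $\omega_\delta=\omega+\delta\sum_i\lambda_i\,d\lambda_i$. We use two facts from AF (Section B.4, Section C.1 and Lemma C.1), valid for smooth positive coefficients $v_i$ of degree zero. First, an equivariant force is compatible exactly when $\omega_\delta\wedge d\omega_\delta=0$ on an open set. Second, $\omega\wedge d\omega=0$ exactly when $\omega/\sum_i\lambda_iv_i$ is closed. Our forms are analytic, so these identities extend over any connected domain.

Put

$$M=\sum_ia(x_i)v_i,\qquad\xi=\sum_iv_i\,da(x_i),\qquad\chi=dM-\xi=\sum_ia(x_i)\,dv_i.\tag{9}$$

Then $\omega=M\,d\tau+\tau\xi$. Compatibility without decay means that $\xi/M$ is closed on $X$, or equivalently

$$M\,d\xi=\chi\wedge\xi.\tag{10}$$

### A.2 Independent Forms

For a one-form $\varphi$ on $I$, let $\langle\varphi\rangle=\sum_i\varphi(x_i)$, which is closed. Write $q(x)=x^2$.

**Lemma A.1 (Independent sums).** *Let all forms below be analytic on $I$.*

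*(i) If $dq,\varphi_1,\dots,\varphi_j$ are linearly independent and $k\ge j+2$, then $\langle\varphi_1\rangle\wedge\dots\wedge\langle\varphi_j\rangle\ne0$ on a dense open subset of $X$.*

*(ii) Suppose $k\ge6$ and $dq,d(w^2)$ are independent. We can shrink $X$ so that, whenever $dq,d(w^2),\varphi_1,\dots,\varphi_j$ are independent with $j\le2$, the form $dT\wedge\langle\varphi_1\rangle\wedge\dots\wedge\langle\varphi_j\rangle$ is nonzero at a dense set of points of every level set of $T$.*

*Proof.* For independent analytic functions $g_1,\dots,g_d$, point evaluations span the dual of their span. Thus $\det(g_l(x_i))_{l,i\le d}$ is a nonzero analytic function on $I^d$, and it vanishes on no open set. This determinant is the coefficient of $dx_1\wedge\dots\wedge dx_d$ in $\bigwedge_l\langle g_l\,dx\rangle$ on $I^k$.

For (i), take $d=j+1$. The form $\langle dq\rangle$ is conormal to $X$, and $x_1,\dots,x_{k-1}$ are coordinates on $X$.

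For (ii), shrink $X$ so that the determinant of $q',(w^2)'$ at $(x_{k-1},x_k)$ is nonzero. Then $x_1,\dots,x_{k-2}$ are local coordinates on every level set. Take $d=j+2\le k-2$ and use $\langle d(w^2)\rangle=2T\,dT$. □

### A.3 One Normalizer

**Lemma A.2 (Separable forces).** *Suppose $\lambda_i=\theta A(u_i)$ in local coordinates $(\theta,u)$, with $u$ on the positive unit sphere, and $v_i$ is a common positive multiple of $B(u_i)>0$. Let $A,B$ be analytic on an interval containing the occupied $u_i$. The force is compatible if*

$$j_1AB'-j_2A'B=j_3u\quad\text{for constants with }(j_1,j_2)\ne(0,0).\tag{11}$$

*For $k\ge4$, this condition is also necessary.*

*Proof.* Remove the common factor and form (9) in these coordinates. Now $\xi=\langle B\,dA\rangle$ is closed, so (10) reads $\langle A\,dB\rangle\wedge\langle B\,dA\rangle=0$. Equation (11) implies this on the sphere, and Lemma A.1(i) gives the converse. □

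**Proposition A.3 (Explicit families).** *Classes (I)–(III) are compatible. If $k\ge4$, a compatible pair with $Q$ a nonconstant power belongs to (II), and one with $P$ in (6) belongs to (III).*

*Proof.* A constant $Q$ has potential $\operatorname{tr}C$.

For $Q\propto s^\kappa$ with $\kappa\ne0$, apply Lemma A.2 with $u=x$, $A=a$ and $B=w^\kappa$. If $m=2\kappa-1\ne0$, put $y=P^m$. Then

$$AB'=\frac{2\kappa}m\,xy',\qquad A'B=y-\frac{xy'}m.$$

So (11) is linear dependence of $xy',y,x$. Its solutions are the first line of (5). If $m=0$, then $AB'=e$ and $A'B=1-e$, so (11) says that $e$ is affine in $x$. This is the second line.

For a fast power, $a\propto w^{1/p}$. For a shifted fourth root, $T$ is constant and $x_i^2=(1+k\varepsilon)(s_i^2-\bar\varepsilon)$, so $a(x_i)^2\propto s_i-\bar\varepsilon/s_i$. In both cases $\lambda_i=\theta A(s_i)$ with $A$ as in (6). Apply Lemma A.2 with $u=s$ and $B=Q$. When $j_1\ne0$, integration of (11) gives the first form in (7), with $\varkappa=j_2/j_1$. When $j_1=0$, it gives the second. □

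In the coordinates $(\theta,s)$, the first form in (7) has $\chi=\varkappa\xi$. For $\varkappa\ne-1$, a potential is therefore $\log\theta+(1+\varkappa)^{-1}\log\sum_iA(s_i)Q(s_i)$. The second form has $\xi=0$ and potential $\log\theta$.

## B Pair Classification

**Theorem B.1 (All analytic pairs).** *Let $k\ge6$. Under the assumptions of Appendix A.1, the cycle force (3) is compatible if and only if $(P,Q)$ belongs to class (I), (II), or (III).*

In the next three lemmas, assume that the pair is compatible, that $Q$ is not a power (including a constant), and that

$$\mathcal W=\operatorname{span}\{d(w^2),dq\}$$

has dimension two. We will show that $P$ is a power. We shrink $X$ when needed.

### B.1 Finite Dimension

Put $f_T(w)=Q(w/T)$. Let $\mathcal E$ be the span of these functions over the attained values of $T$, and let

$$\mathcal E_0=\{f\in\mathcal E:f\,da\in\mathcal W\}.$$

Since $Q$ is not a power, $\dim\mathcal E\ge2$. Since $f\mapsto f\,da$ is injective, $\dim\mathcal E_0\le2$.

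**Lemma B.2 (Linear relations).** *The space $\mathcal E_0$ has codimension at most one in $\mathcal E$. There are a constant $\varkappa$ and linear functionals $\mu,\nu$ such that*

$$a\,df-\varkappa f\,da=\mu(f)\,d(w^2)+\nu(f)\,dq\qquad(f\in\mathcal E).\tag{12}$$

*Proof.* With $T$ frozen inside each bracket, we have $\xi=\langle f_T\,da\rangle$ and

$$d\xi=dT\wedge\langle\partial_Tf_T\,da\rangle,\qquad\chi=\langle a\,df_T\rangle+\Big(\sum_ia(x_i)\,\partial_Tf_T(w(x_i))\Big)dT.\tag{13}$$

Suppose first that $f_T\,da\in\mathcal W$ for every $T$. Then $\mathcal E=\mathcal E_0$ and $\mathcal E\,da=\mathcal W$. Consequently $\xi=g(T)\,dT$ with $g$ analytic and not identically zero. Equation (10) gives $dT\wedge\langle a\,df_T\rangle=0$. By Lemma A.1(ii), $a\,df_T\in\mathcal W$, so (12) holds with $\varkappa=0$.

Otherwise, restrict to an interval of $T$ on which $f_T\,da\notin\mathcal W$. Wedging (10) with $\xi$ and with $dT$ gives

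$$dT\wedge\langle\partial_Tf_T\,da\rangle\wedge\langle f_T\,da\rangle=0,\qquad dT\wedge\langle a\,df_T\rangle\wedge\langle f_T\,da\rangle=0.$$

Lemma A.1(ii), applied on each level set, yields

$$\partial_Tf_T\,da\equiv g(T)f_T\,da,\qquad a\,df_T\equiv\varkappa(T)f_T\,da\pmod{\mathcal W}.$$

Finite combinations of point evaluations that annihilate $\mathcal W$ separate classes modulo $\mathcal W$. Applying them to the first relation shows that $g$ is analytic and that $f_T\,da\equiv c(T)\varphi$, for one fixed $\varphi\notin\mathcal W$ and a nonvanishing function $c$. This proves the codimension bound.

It also shows that $\xi/c(T)$ equals $\langle\varphi\rangle$ plus a function of $T$ times $dT$. Thus $\xi=c(T)\,dG$ locally, and we may assume $dG\wedge dT\ne0$. Because $\xi/M$ is closed, $M/c(T)=\Lambda(G)$ for some function $\Lambda$. On a level set of $T$ we have $dM=(1+\varkappa(T))\xi$, so $\Lambda'(G)=1+\varkappa(T)$. The variables $G,T$ are independent, and hence $\varkappa$ is constant. Linearity gives (12). □

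### B.2 Entire Continuation

Near one occupied input, use $z=\log w$ as coordinate and denote its derivative by a dot. Throughout, $w^h$ means $e^{hz}$, and $q=wa^2$.

The space $\mathcal E$ is finite dimensional and invariant under $\partial_z$, because $\dot f_T=-T\partial_Tf_T$. As in the classical treatment of the Levi-Civita functional equation, its elements solve a differential equation with constant coefficients. They are therefore exponential polynomials in $z$. We complexify $\mathcal E,\mathcal E_0,\mathcal W$ and extend (12) linearly.

Choose a nonzero real $f_0\in\mathcal E_0$. Both $f_0\,da$ and $a\,df_0$ lie in $\mathcal W$, so there are constants with

$$af_0=\rho_2w^2+\rho_1q+\rho_0\quad\text{on }I.\tag{14}$$

We will use Hadamard's theorem in the following form: an entire function of order at most one without zeros is a multiple of $e^{hz}$.

**Lemma B.3 (No singularities).** *The germ $a(z)$ extends to an entire function of order at most one.*

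*Proof.* Suppose $\rho_1=0$. Then $a=(\rho_2w^2+\rho_0)/f_0$ is meromorphic. Assume it has a pole of order $j\ge1$. There $dq$ has a pole of order $2j+1$, while the left side of (12) has a pole of order at most $j+1$. Thus $\nu=0$.

The space $\mathcal E$ contains an exponential. Inserting it in (12) and comparing poles of order $j+1$ gives $\varkappa=0$. Hence $a\dot f$ is entire for every $f\in\mathcal E$. But $\partial_z\mathcal E$ is nonzero and invariant under differentiation, so it also contains an exponential. This contradicts the pole. Thus $a$ is an entire quotient of functions of order at most one, and it has order at most one.

Suppose now $\rho_1\ne0$. Equation (14) is quadratic in $a$, and

$$a=a_++a_-,\qquad a_+=\frac{f_0}{2\rho_1w},\qquad a_-^2=a_+^2-\frac{\rho_2w^2+\rho_0}{\rho_1w}.$$

If $a_-$ extends to an entire function, the claim follows. Otherwise $a_-^2$ has a zero of odd order, and continuation around it changes the sign of $a_-$. Any linear differential equation for $a$ with entire coefficients then holds for $a_+$, while $a_-$ solves its homogeneous version.

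By (14), $\mathcal W=\operatorname{span}\{d(w^2),d(af_0)\}$. Since $f_0\,da\in\mathcal W$, some constant $j$ satisfies

$$(1-j)f_0\dot a-j\dot f_0a\in\mathbb Cw^2.$$

Inserting $a_+$ gives $f_0\big[(1-2j)\dot f_0-(1-j)f_0\big]\in\mathbb Cw^3$. If this product is nonzero, $f_0$ has no zeros. If it is zero, the bracket is a nontrivial equation with constant coefficients. In both cases $f_0\propto w^h$ for some $h$.

The homogeneous equation is now $(1-j)\dot a_-=jh\,a_-$. Since $a_-$ is not entire, $j=1$ and $h=0$. Thus $f_0$ is constant, $a_+\propto1/w$, and $\mathcal W=\operatorname{span}\{d(w^2),da\}$.

Besides the constants, $\mathcal E$ contains either $f=z$ or $f=w^r$ with $r\ne0$. For this $f$, equation (12) gives a constant $j'$ with

$$a\dot f-(\varkappa f+j')\dot a\in\mathbb Cw^2.$$

Inserting $a_+$ gives $\dot f+\varkappa f+j'\in\mathbb Cw^3$. For $f=z$, this forces $\varkappa=0$ and $j'=-1$, so $\dot a_-=-a_-$. For $f=w^r$, it forces $j'=0$, so $\varkappa\dot a_-=ra_-$. Either equation makes $a_-$ entire, a contradiction. □

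### B.3 Complex Zeros

**Lemma B.4 (No zeros).** *The entire function $a$ has no zeros.*

*Proof.* Suppose $a(z_0)=0$, and put $w_0=e^{z_0}$. Both $q$ and $dq$ vanish at $z_0$.

*Step 1: dimensions.* Suppose $\dim\mathcal E_0=2$. For $f\in\mathcal E_0$, the form $a\,df\in\mathcal W$ vanishes at $z_0$, so it is a multiple of $dq$. Hence $\mathcal E_0=\operatorname{span}\{1,f\}$, where we can arrange $f(z_0)=0$ and $a\,df=dq$.

Since $\mathcal W=\mathcal E_0\,da$, we have $df=(j_0+jf)\,da/a$ for constants $j_0,j$. Regularity at $z_0$ gives $j_0=0$. Then $j>0$, because it is the ratio of the vanishing orders of $f$ and $a$. It follows that $dq=\frac j{1+j}d(af)$, and integration from $z_0$ gives $f\propto wa$. Thus $dz=(j-1)\,da/a$. The right side is zero or has a pole, which is impossible.

Therefore $\dim\mathcal E_0=1$ and $\dim\mathcal E=2$.

*Step 2: dependence on the normalizer.* Complete $f_0$ to a real basis $f_0,f_1$, and write $f_T=c_0(T)f_0+c_1(T)f_1$. We may assume $c_1\ne0$. Summing (14) over the coordinates of a point of $X$ gives

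$$\sum_ia(x_i)f_0(w(x_i))=N(T):=\rho_2T^2+\rho_1+k\rho_0.$$

The form $\langle f_0\,da\rangle$ is a multiple of $dT$. Equations (12) and (13) therefore give

$$d\xi=\frac{c_1'}{c_1}\,dT\wedge\xi,\qquad\chi=\varkappa\xi+\Big[2T\mu(f_T)+c_0'N+\frac{c_1'}{c_1}(M-c_0N)\Big]dT.$$

Since $dT\wedge\xi\ne0$ on a dense set, (10) becomes

$$2T\mu(f_T)\,c_1+N\,(c_0'c_1-c_0c_1')=0.\tag{15}$$

*Step 3: exponents.* Put $\ell=\dot a(z_0)/(2w_0^2)$. Evaluating (12), the derivative of (14), and (14) at $z_0$ gives

$$\mu(f)=-\varkappa\ell f(z_0),\qquad\rho_2=\ell f_0(z_0),\qquad\rho_0=-\rho_2w_0^2.\tag{16}$$

If $\rho_2=0$, then $\rho_0=0$ and hence $\rho_1\ne0$. So $N$ is never identically zero.

Let $h,r$ be the eigenvalues of $\partial_z$ on $\mathcal E$. Liouville's formula gives $c_0'c_1-c_0c_1'=K_0T^{-h-r-1}$. Here $K_0\ne0$, since $f_T$ is not an eigenfunction. Thus (15) implies $\varkappa\ell\ne0$ and

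$$f_T(z_0)\,c_1(T)=K_1T^{-h-r}\big[\rho_2+(\rho_1+k\rho_0)T^{-2}\big],\qquad K_1\ne0.\tag{17}$$

If $h=r$, the left side is $T^{-2h}$ times a nonconstant polynomial in $\log T$, which contradicts (17). Hence $Q=Q_0s^h+Q_1s^r$ with $h\ne r$ and $Q_0Q_1\ne0$.

Write $c_1=j_hT^{-h}+j_rT^{-r}$. On the left of (17), the coefficients of $T^{-2h}$ and $T^{-2r}$ are nonzero multiples of $j_h$ and $j_r$. The right side has at most one exponent other than $-h-r$, so exactly one of $j_h,j_r$ vanishes. Label the exponents so that $j_h=0$. Then $w^h\in\mathcal E_0$ and $r=h+2$. The set $\{h,h+2\}$ is invariant under conjugation, so $h$ is real.

We may now take $f_0=w^h$ and $f_1=w^{h+2}$, with $c_0=Q_0T^{-h}$ and $c_1=Q_1T^{-h-2}$. By (16), $\rho_2\rho_0\ne0$. Comparing powers of $T$ in (15) gives

$$\mu(f_0)=-\rho_2,\qquad Q_1\mu(f_1)+Q_0(\rho_1+k\rho_0)=0.$$

The first equation and (16) imply $\varkappa=1$ and $\mu(f_1)=\rho_0$.

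*Step 4: contradiction.* If $\rho_1=0$, then $Q_1=-kQ_0$. Hence $\sum_is_i^{-h}Q(s_i)=kQ_0+Q_1=0$, contrary to positivity.

If $\rho_1\ne0$, use the identity

$$a\,df_1-f_1\,da=w^2(a\,df_0-f_0\,da)+af_0\,d(w^2).$$

Substitution of (12) and (14) gives

$$\rho_1q\,d(w^2)=\big(\nu(f_1)-\nu(f_0)w^2\big)\,dq.$$

Since $\ell\ne0$, the form $dq/q$ has a simple pole with residue two at $z_0$. Therefore $\nu(f_1)=\nu(f_0)w_0^2$ and $\nu(f_0)=-\rho_1/2$. Integration gives

$$q=K^2(w^2-w_0^2)^2,\qquad a=Kw^{-1/2}(w^2-w_0^2),\qquad K\ne0.$$

Equation (14) now reads $Kw^{h-1/2}=\rho_2+\rho_1K^2(w^2-w_0^2)$, so $h=5/2$ and $\rho_1K=1$. Finally, adding (12) for $f_0$ to the differential of (14) gives $2a\,df_0=\frac12\rho_1\,dq$. The two sides are

$$5Kw^2(w^2-w_0^2)\,dz\qquad\text{and}\qquad2Kw^2(w^2-w_0^2)\,dz,$$

a contradiction. □

### B.4 Classification Proof

*Proof of Theorem B.1.* Proposition A.3 gives sufficiency. For necessity, it suffices to show that $Q$ is a power or $P$ belongs to (6).

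If $d(w^2)$ and $dq$ are dependent, then $P^4$ is affine in $x^2$, with positive slope because $e>0$. Thus $P$ is a square root or a shifted fourth root.

If they are independent and $Q$ is not a power, Lemmas B.3 and B.4 and Hadamard's theorem give $a=Kw^j$. Then $x=KP^{2j+1}$ near an occupied input, so $P$ is a power on $I$. □

**Corollary B.5 (Polynomial pairs).** *For $k\ge6$, no polynomial $P$ is compatible with a polynomial $Q$ having at least two nonzero terms.*

*Proof.* Such a $Q$ is not a power. A polynomial $P$ cannot equal $cx^\alpha$ with $0<\alpha<1$, and $P^4$ cannot have degree two. □

## C Decay Classification

**Theorem C.1 (All pairs with decay).** *Let $k\ge6$ and $\delta>0$. Under the assumptions of Appendix A.1, the compatible pairs are exactly (a)–(e) of Section 3.3.*

*Proof.* Put $S=\frac12\sum_i\lambda_i^2$. The two terms of $\omega_\delta\wedge d\omega_\delta=\omega\wedge d\omega+\delta\,dS\wedge d\omega$ have different degrees under scaling of $\lambda$. Compatibility is therefore equivalent to

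$$\omega\wedge d\omega=0,\qquad dS\wedge d\omega=0.\tag{18}$$

In particular, the pair belongs to (I)–(III), and (10) gives $d\omega=\chi\wedge\omega/M$. Write $S=\tau^2\sigma/2$ with $\sigma=\sum_ia(x_i)^2$. The coefficient of $d\tau$ in the second condition gives

$$\chi\wedge\zeta=0,\qquad\zeta=\frac\xi M-\frac{d\sigma}{2\sigma}.\tag{19}$$

The remaining component is a multiple of $\chi\wedge\xi\wedge d\sigma$, which vanishes by (19). So (19) is the exact additional condition. Class (I) satisfies it because $\chi=0$.

*Class (III).* The same calculation applies in the coordinates $(\theta,s)$, with $A(s_i)$ in place of $a(x_i)$. For the first form in (7), $\chi=\varkappa\xi$, and (19) becomes $\varkappa\,\xi\wedge d\sigma=0$.

This holds in (b), where $\varkappa=0$. It holds in (c) and (d), where we can take $\varkappa=1$ and $\xi$ is a constant multiple of $d\sigma$. In (e), $\sigma=1$, and both forms in (7) satisfy (19).

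Conversely, exclude (b) and (e). Then $d(A^2)$ and $d(s^2)$ are independent. For the first form in (7), $\xi\wedge d\sigma=0$, and Lemma A.1(i) gives

$$Q=c_1A+c_2s/A'.$$

The second form in (7) already has this shape. For a fast power, we obtain (c).

For a shifted fourth root, both forms satisfy $dM\wedge d\sigma=0$. In the first this follows from $dM=(1+\varkappa)\xi$, and in the second from $\xi=0$ and (19). If $c_2\ne0$, Lemma A.1(i) then places

$$\frac{sA}{A'}=\frac{2s^2(s^2-\bar\varepsilon)}{s^2+\bar\varepsilon}$$

in the span of $1,s^2,A^2$. Its poles at $s^2=-\bar\varepsilon$ exclude this. Hence $c_2=0$, which is (d).

*Class (II).* It remains to exclude the pairs in this class for which $P$ is not a power. Let

$$\mathcal V=\operatorname{span}\{w^\kappa da,\ a\,d(w^\kappa),\ dq\}.$$

It has dimension at most two by (11). At each point, both $\xi$ and $\chi+\kappa M\,d\log T$ lie in $\langle\mathcal V\rangle$.

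We claim that one of $d(w^2),d(a^2)$ lies outside the span of $\mathcal V$ and the other. If $m=2\kappa-1\ne0$, then $y=P^m$ is entire in $\log x$ and has a complex zero, because it is a function in (5) other than a power. The forms in $\mathcal V$ have entire primitives in $\log x$. On approaching that zero, exactly one of $w^2=y^{4/m}$ and $a^2=x^2y^{-2/m}$ is unbounded. This proves the claim for $m\ne0$. If $m=0$, the forms in $\mathcal V$ are polynomial in $x$, and exactly one of $w^2,a^2$ grows exponentially as $x\to\infty$.

By Lemma A.1(i), one of two alternatives holds on a dense open set.

If $d\sigma$ lies outside the span of $\langle\mathcal V\rangle$ and $dT$, then (19) forces $\chi=0$. Thus $\sum_ia(x_i)s_i^{\kappa-1}ds_i=0$ on an open subset of the $s$-sphere, and $a(x_i)w(x_i)^{\kappa-2}$ is independent of $i$.

If $dT$ lies outside the span of $\langle\mathcal V\rangle$ and $d\sigma$, then (19) forces $\zeta=0$. Thus $v$ is parallel to $\lambda$, and $a(x_i)w(x_i)^{-\kappa}$ is independent of $i$.

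Since $x_1,x_2$ vary independently, either alternative makes $a$ a power of $w$. Then $P$ is a power, a contradiction. □

## D Wishart Classification

### D.1 Boundary Identity

Assume (8), and write $g[s,t]=(g(s)-g(t))/(s-t)$ for a divided difference. The force (4) is equivariant and has degree zero. It is real analytic in $C$, being a ratio of Laplace transforms. If it is compatible on any open set, the normalized form in Appendix A.1 is therefore closed on the entire positive orthant.

**Lemma D.1 (Samplewise equation).** *Suppose (4) is compatible, and let $2\le m\le\min(k-1,n)$. There is a constant $\nu>0$ such that, with*

$$\gamma=\tfrac12(1+n-m-\nu),\qquad\phi(s)=s(1-s^2)R'(s)+(\gamma-s^2)R(s),$$

*all distinct positive $s_1,\dots,s_m$ with $\sum_is_i^2=1$ satisfy*

$$\sum_i\phi(s_i)+\sum_{i<j}Q[s_i,s_j]=\frac\nu2(n-m)R(0).\tag{20}$$

*Proof.* For a nonzero positive semidefinite $n\times n$ matrix $G$, put $K(G)=R(G/\|G\|_F)/\|G\|_F$. Then $\Psi_Q(YY^\top)=YK(Y^\top Y)Y^\top$. For diagonal $C$, let $r_j=1/\lambda_j$ and let $g_j$ be independent standard Gaussian vectors in $\mathbb R^n$. We obtain

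$$L_i:=\lambda_iF_i=\mathbb E\,g_i^\top K(G)g_i,\qquad G=\sum_jr_jg_jg_j^\top.\tag{21}$$

The norm of $K(G)$ is bounded by a constant times $(r_1|g_1|^2+r_2|g_2|^2)^{-1}$, which is integrable because $2n\ge4$. Dominated convergence extends each $L_i$ continuously and positively to $\{r\ge0:r_1,r_2>0\}$.

Put $u_i=L_i/\sum_jL_j$ and $t_i=\log\lambda_i$. The form $\sum_iu_i\,dt_i$ is closed. For $j<k$, integrate it around the rectangle $[t_j^0,t_j^1]\times[t,t+1]$ in the coordinates $(t_j,t_k)$, and let $t\to\infty$. The two integrals of $u_j$ cancel in the limit. Hence $u_k$ is independent of every $t_j$ on the face $r_k=0$, and it equals a constant $c>0$ there.

Now set $r_{m+1}=\dots=r_k=0$. For $j>m$, independence gives $L_j=\mathbb E\operatorname{tr}K(G)$. Therefore

$$\sum_{i\le m}L_i=\nu\,\mathbb E\operatorname{tr}K(G),\qquad\nu=c^{-1}-(k-m)>0.\tag{22}$$

From here on, $Y$ has only the first $m$ rows. Put $T=\|YY^\top\|_F$ and $\Gamma(Y)=YK(Y^\top Y)$. The odd function $\sigma R(\sigma^2)$ is Lipschitz on $[-1,1]$, and Lipschitz scalar functions act on symmetric matrices as Frobenius Lipschitz maps. Applying this to the symmetric dilation of $Y/\sqrt T$ shows that $\Gamma$ is locally Lipschitz away from zero.

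The map $\Gamma$ has degree $-1$, so its derivative is $O(\|Y\|_F^{-2})$. Since $mn\ge4$, this bound is locally integrable, and integration by parts has no boundary term at zero. Thus

$$\sum_{i\le m}L_i=\mathbb E\langle CY,\Gamma(Y)\rangle_F=\mathbb E\operatorname{div}\Gamma(Y).$$

The function $D=\operatorname{div}\Gamma-\nu\operatorname{tr}K$ depends only on the eigenvalues of $YY^\top$. By (22), its expectation is zero for every diagonal $m\times m$ matrix $C\succ0$, and by rotation for every $C\succ0$. Uniqueness of the Laplace transform in the variable $YY^\top$ gives $D=0$ almost everywhere.

At distinct positive singular values $\sigma_i$, the singular values of $\Gamma$ are $\psi_i=\sigma_iR(s_i)/T$, where $s_i=\sigma_i^2/T$. The divergence formula of Candès et al. (2013, Theorem IV.3), with the chain rule for $T$, is

$$\operatorname{div}\Gamma=\sum_i\frac{\partial\psi_i}{\partial\sigma_i}+(n-m)\sum_i\frac{\psi_i}{\sigma_i}+2\sum_{i<j}\frac{\sigma_i\psi_i-\sigma_j\psi_j}{\sigma_i^2-\sigma_j^2}.$$

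Here $\sigma_i\psi_i=Q(s_i)$, and

$$T\frac{\partial\psi_i}{\partial\sigma_i}=(1-2s_i^2)R(s_i)+2s_i(1-s_i^2)R'(s_i),\qquad T\operatorname{tr}K=\sum_iR(s_i)+(n-m)R(0).$$

Substitution in $TD/2=0$ gives (20) almost everywhere, and continuity completes the proof. □

### D.2 Finite Widths

**Theorem D.2 (Gaussian classification).** *Let $k\ge4$ and let $Q$ satisfy (8). The force (4) is compatible if and only if one of the following holds:*

1. *$n=1$;*
2. *$n=2$ and $R(s)=R(\sqrt{1-s^2})$ on $[0,1]$;*
3. *$n\ge3$ and $R$ is constant.*

*In these cases a potential exists on the whole positive definite cone. The same equivalence holds for $k=3$ whenever $n\le2$, or $R(0)=0$, or $Q$ is an odd polynomial.*

*Proof. Sufficiency.* In each listed case, $R$ takes one value on all nonzero normalized eigenvalues of $H=YY^\top$. Thus $\Psi_Q(H)=\varpi(H)H$ for a scalar weight $\varpi=O(\|Y\|_F^{-2})$. Following Section L.1 of AF, define

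$$Z(C)=\int e^{-\operatorname{tr}(Y^\top CY)/2}\,dY,\qquad J(C)=\int\varpi(YY^\top)\,e^{-\operatorname{tr}(Y^\top CY)/2}\,dY.$$

Both are finite because $kn\ge3$, and differentiation gives

$$F=-\frac2Z\nabla_CJ.\tag{23}$$

*Two eigenvalues.* Suppose the force is compatible, $k\ge3$ and $n\ge2$. Apply Lemma D.1 with $m=2$. Put $s_1=\cos\vartheta$, $s_2=\sin\vartheta$ and $\Delta(\vartheta)=R(s_1)-R(s_2)$. Equation (20) becomes

$$-s_1s_2\Delta'+\Big(\frac{s_1}{s_1-s_2}-s_1^2\Big)\Delta+\gamma\big(R(s_1)+R(s_2)\big)=\frac\nu2(n-2)R(0).\tag{24}$$

If $(n-2)R(0)=0$, letting $\vartheta\downarrow0$ gives $\gamma(R(1)+R(0))=0$, so $\gamma=0$. On $(0,\pi/4)$, equation (24) then makes $\Delta'$ a positive multiple of $\Delta$. Thus $|\Delta|$ is nondecreasing there. Since $\Delta(\pi/4)=0$, we obtain $\Delta=0$.

This proves necessity for $n=2$. It also excludes $R(0)=0$ for every $n\ge2$, because $\Delta=0$ implies $R(0)=R(1)>0$.

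If $Q$ is an odd polynomial and $n\ge3$, equation (24) extends analytically around the circle. Under $\vartheta\mapsto-\vartheta$, only the factor $s_1/(s_1-s_2)$ changes, so again $\Delta=0$. Then $2\gamma R=\frac\nu2(n-2)R(0)>0$, and $R$ is constant. This completes the assertions for $k=3$.

*Three eigenvalues.* Let $k\ge4$ and $n\ge3$, and apply Lemma D.1 with $m=3$. For $t\in(0,1)\setminus\{1/2\}$ and small $\epsilon>0$, take

$$s_1^2=(1-\epsilon^2)t,\qquad s_2^2=(1-\epsilon^2)(1-t),\qquad s_3=\epsilon.$$

Since $Q[s,\epsilon]=R(s)+\epsilon R[s,\epsilon]$, equation (20) says that $B_t(\epsilon^2)+\epsilon S_t(\epsilon)$ is independent of $t$, where

$$B_t=\phi(s_1)+\phi(s_2)+Q[s_1,s_2]+R(s_1)+R(s_2),\qquad S_t=R[s_1,\epsilon]+R[s_2,\epsilon].$$

The function $B_t$ is smooth in $\epsilon^2$ near zero, and $S_t$ is continuous at zero. Subtracting the identities for two values $t,t'$ gives $B_t(0)=B_{t'}(0)$ and then

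$$S_t(\epsilon)-S_{t'}(\epsilon)=c_{t,t'}\,\epsilon+O(\epsilon^3).\tag{25}$$

Define $\psi$ on $(0,1]$ by $R(s)=R(0)+s\psi(s^2)$. The constant term of (25) shows that $\psi(t)+\psi(1-t)$ is constant. Because $\psi$ is smooth at one, it extends smoothly to zero. Consequently $R(\epsilon)=R(0)+\psi(0)\epsilon+O(\epsilon^3)$, and

$$R[s,\epsilon]=\psi(s^2)+\big(\psi(s^2)-\psi(0)\big)\Big(\frac\epsilon s+\frac{\epsilon^2}{s^2}\Big)+O(\epsilon^3)$$

locally uniformly in $s>0$. The coefficient of $\epsilon^2$ in (25) now shows that

$$\sum_{y\in\{t,\,1-t\}}\Big(\frac{\psi(y)-\psi(0)}y-y\psi'(y)\Big)$$

is constant in $t$.

Each summand vanishes when $\psi$ is affine. Let $\eta$ be $\psi$ minus its affine interpolant at $0$ and $1$. Then $\eta(0)=\eta(1)=0$ and $\eta(1-t)=-\eta(t)$, so

$$-\eta'(t)+\frac{\eta(t)}t-\frac{\eta(t)}{1-t}$$

is constant. Its limit at zero is zero. Therefore $\eta$ is a multiple of $t(1-t)$, and antisymmetry gives $\eta=0$. We have shown that

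$$R(s)=R(0)+c_1s+c_3s^3.$$

Equation (20) is now a polynomial identity on the sphere. Restrict it to $(\cos\vartheta,\sin\vartheta,0)$. The only term of degree five is $-4c_3(\cos^5\vartheta+\sin^5\vartheta)$, and $\cos^5\vartheta+\sin^5\vartheta$ has a nonzero fifth harmonic. Hence $c_3=0$. The only remaining term of degree three is $-2c_1(\cos^3\vartheta+\sin^3\vartheta)$, so the third harmonic gives $c_1=0$. Thus $R$ is constant. □

For $k\le2$, the form $\omega\wedge d\omega$ vanishes for dimensional reasons. Together with Theorem D.2, this proves the threshold $k\ge3$, $n\ge2$ stated in Section 4.1.

### D.3 Gaussian Decay

**Corollary D.3 (Decay at finite width).** *For $k\ge4$, $n\ge2$ and $\delta>0$, no function satisfying (8) is compatible.*

*Proof.* Suppose one is. The separation (18) uses only homogeneity, so $F$ is compatible without decay. Theorem D.2 gives (23), and hence $d\omega=-d\log Z\wedge\omega$.

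Since $Z\propto(\det C)^{-n/2}$, the second condition in (18) makes the vectors $(1)_i$, $(\lambda_i^2)_i$ and $(L_i)_i$ linearly dependent. By analyticity, this holds throughout the orthant. For $\lambda_k\ne\lambda_1$, it gives

$$L_i-L_1=(L_k-L_1)\frac{\lambda_i^2-\lambda_1^2}{\lambda_k^2-\lambda_1^2}.$$

Letting $\lambda_k\to\infty$ yields $L_1=L_2=L_3$ on the face $r_k=0$. Setting $r_3=\dots=r_k=0$ then gives $\nu=2$ in (22) with $m=2$.

For $n=2$, however, we found $\gamma=0$, which means $\nu=1$. For $n\ge3$, the function $R$ is constant, and (24) gives $\nu=2-2/n$. Both contradict $\nu=2$. □
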